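# Confidence intervals for survival treatment effects without a censoring model

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference on heterogeneous treatment effects from right-censored data usually requires overlap, positivity and an accurate estimate of the censoring distribution. We remove all three requirements when the event hazard obeys a known bound, at each time, in a norm that respects products. Examples include Hölder norms and a variation norm for tree ensembles. We construct a sequentially balanced Kaplan–Meier estimator, with finite-sample confidence intervals for linear functionals of conditional restricted means or survival probabilities that are valid under any ignorable censoring mechanism.

For every design, censoring mechanism and target, the expected length is within a factor $O(D_n\log^2 n)$ of the minimax length for an oracle that knows the propensity score, the censoring distribution and all censoring times. Here $D_n$ is a shattering constant of the function class. No interval that is valid for all designs has a worst-case factor of smaller order than $D_n$. For Hölder smoothness above half the dimension, our factor is $O(\sqrt{\log\log n})$. With Lipschitz hazards, a variant attains this factor for the conditional effect at a point in any dimension.

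## 1 Introduction

Let $X$ denote covariates, $W\in\{0,1\}$ a treatment, and $T(0),T(1)$ potential survival times. Many studies aim to learn about
$$
\tau(x)=\mathbb E\big[y(T(1))-y(T(0))\mid X=x\big],
\tag{1}
$$
where $y(T)=T\wedge h$ or $y(T)=1\{T>h\}$ for a horizon $h$. The data reveal $T=T(W)$ only if it precedes a censoring time $C$.

Cui, Kosorok, Sverdrup, Wager and Zhu (2023) estimate (1) with causal survival forests. Their confidence intervals are asymptotic. They require overlap, a probability of follow-up to $h$ that is bounded below, convergence rates for an estimated censoring distribution, and negligible smoothing bias. These conditions matter in their examples. Nominal 95% intervals have coverage as low as 37% in their simulations, and the horizon in their application is shortened to secure positivity. This raises two questions. Is valid inference possible with no model for censoring? If so, how much longer must the intervals be than those of an analyst who knows the censoring mechanism?

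Without censoring, there is a general answer to the first question. One bounds the regression function in some norm, chooses weights that trade worst-case bias against variance, and includes the bias in the interval. Two obstacles prevent a direct extension to survival data. First, the design is partly hidden: once a patient dies, we never learn when they would have been censored. Second, (1) is nonlinear in the hazard, and without overlap or positivity there may be no consistent preliminary estimate around which to linearize.

We address both obstacles by *sequential balancing*. A patient's weight is frozen at death, and the weights of those still at risk are revised so that the dead and the living together resemble the target population. The estimation error is then exactly a martingale plus a term with an observable bound. There is no linearization remainder.

Our main theorem compares the resulting interval with an oracle, separately for every design and target. Under the hazard bound of Assumption 2, the ratio of lengths is at most of the following order, where $p$ is the number of covariates.

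| Hazard class | Target | Ratio to the oracle |
|---|---|---|
| Any class in Assumption 1 | Any linear functional | $D_n\log^2 n$ |
| Hölder, smoothness above $p/2$ | Any linear functional | $\sqrt{\log\log n}$ |
| Tree ensembles | Any linear functional | $\sqrt{\log(pn)}\,\log^2 n$ |
| Lipschitz, any metric | $\tau(x)$, using a variant | $\sqrt{\log\log n}$ |

In the worst case, the first row is sharp up to the logarithmic factor. It therefore determines how much knowledge of the design and censoring mechanism can be worth for each class.

Section 2 describes the method and its coverage. Section 3 gives the optimality results. Proofs are in the Appendix.

### 1.1 Related work

The connection between linear functionals, convex classes and moduli of continuity is due to Donoho and Liu (1991), Donoho (1994) and Low (1997). Juditsky and Nemirovski (2009) give a finite-sample theory for known observation schemes, including Poisson models. Armstrong and Kolesár (2021) derive finite-sample optimal intervals for average treatment effects with Gaussian errors. Balancing weights are studied by Kallus (2020) and Hirshberg and Wager (2021), from whom we borrow the device of comparing optimized weights with population weights. Mou et al. (2023) prove instance optimality without overlap for kernel classes. These results concern uncensored outcomes.

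For censored outcomes, Xue et al. (2024) and Pham et al. (2023) propose balancing estimators with asymptotic guarantees. Doubly robust inference is developed by Cui et al. (2023) and Westling et al. (2024), and Ying (2023) discusses the rate conditions it needs in continuous time. Hultberg, Zachariah and Ribeiro (2026) obtain finite-sample bands when the censoring law is known. We are not aware of earlier finite-sample intervals for (1) and its averages that are nearly optimal for every unknown censoring mechanism.

Our estimator extends the redistribution algorithm of Efron (1967), which Malani (1995) adapted to covariates. Its error identity is a measure-valued form of the Duhamel equation (Andersen et al., 1993). The first part of our converse quantifies the argument of Robins and Ritov (1997). The second part is specific to hidden censoring times.

## 2 Sequential balancing

Rescale time so that $h=1$, and write $Z_i=(X_i,W_i)\in\mathcal Z=\mathcal X\times\{0,1\}$. For $i=1,\dots,n$, with $n\ge3$, we observe $Z_i$ and, for $0\le t\le1$,
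$$
N_i(t)=1\{T_i\le t,\ T_i\le C_i\},\qquad Y_i(t)=1\{T_i\wedge C_i\ge t\}.
$$
Let $\lambda_t(x,w)$ be the hazard of $T(w)$ given $X=x$, and put $S_t=\exp(-\int_0^t\lambda_u\,du)$.

Write $y(T)=\int1\{T>t\}\,\pi(dt)$. The measure $\pi$ is Lebesgue measure on $[0,1]$ for the restricted mean, and the point mass $\delta_1$ for the survival probability. Set $\kappa(t)=\pi([t,1])$, which equals $1-t$ or $1$, respectively. Given a finite signed measure $\mu$ on $\mathcal Z$, our target is
$$
\theta=\int\langle\mu,S_t\rangle\,\pi(dt),\qquad\text{where }\langle\mu,f\rangle=\int f\,d\mu .
\tag{2}
$$

If $\mu=\mu_0\otimes(\delta_1-\delta_0)$, then $\theta=\int\tau\,d\mu_0$. A point mass $\mu_0$ gives $\tau(x)$. When $\mu_0$ is a finitely supported probability measure, we call $\theta$ an *average effect*. Least-squares weights give the coefficients of the best linear projection of $\tau$ over the sample covariates. Whenever $\mu$ depends on the $Z_i$, we treat the $Z_i$ as fixed.

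**Assumption 1** *(Function class).* $(\mathcal A,\|\cdot\|)$ is a Banach space of bounded measurable functions on $\mathcal X$ such that $\|1\|=1$, $\|f\|_\infty\le\|f\|$ and
$$
\|fg\|\le K\|f\|\,\|g\|.
\tag{3}
$$

For functions on $\mathcal Z$, put $\|f\|=\max_w\|f(\cdot,w)\|$. For signed measures, put $\|\nu\|_*=\sup_{\|f\|\le1}\langle\nu,f\rangle$. We assume throughout that suprema over the unit ball are measurable.

**Assumption 2** *(Hazard bound).* The map $t\mapsto\lambda_t$ is strongly measurable, with $\lambda_t\ge0$ and $\|\lambda_t\|\le B$ for a known $B>0$. We call this set of hazards $\mathcal H$.

**Assumption 3** *(Ignorable treatment and censoring).* The triples $(Z_i,C_i,T_i)$ are independent. Given $(Z_i,C_i)$, the time $T_i$ has hazard $\lambda_t(Z_i)$.

We call the collection $\mathbf P=(P_1,\dots,P_n)$ of laws of $(Z_i,C_i)$ the *design*. It is unrestricted. In a *fixed* design, every $P_i$ is a point mass. Fix a level $\alpha\in(0,1/4]$. Unless stated otherwise, constants in $\lesssim$ and $\gtrsim$ depend only on $K$, $B$ and $\alpha$.

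**Definition 1.** An interval is *honest* if it covers $\theta$ with probability at least $1-\alpha$ for every $\lambda\in\mathcal H$ and every design.

### 2.1 Balancing without censoring

Suppose that nobody is censored and $\pi=\delta_1$. The estimator $\langle\mu,1\rangle-\sum_i\gamma_iN_i(1)$ has conditional bias $\langle\mu-\gamma,1-S_1\rangle$, where $\gamma=\sum_i\gamma_i\delta_{Z_i}$. Its conditional variance is at most $|\gamma|^2=\sum_i\gamma_i^2$. This suggests minimizing $\|\mu-\gamma\|_*+\frac s2|\gamma|^2$ for some $s>0$.

With censoring, we would like to solve the same problem over the units with $C_i\ge1$. That set is not observed.

### 2.2 Adjusting for censoring via predictable weights

Fix $s>0$. We maintain a signed measure $\nu_t$, which represents the part of the target not yet accounted for by observed deaths. Start from $\nu_0=\mu$. At a time with $\kappa(t)>0$, let $\gamma_t=\sum_i\gamma_i(t)\delta_{Z_i}$ be the unique solution of
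$$
A_t=\min_{\gamma:\ \gamma_i=0\text{ if }Y_i(t)=0}
\Big\{\kappa(t)\|\nu_{t-}-\gamma\|_*+\frac s2\kappa(t)^2|\gamma|^2\Big\}.
\tag{4}
$$
If $\kappa(t)=0$, set $\gamma_t=0$ and $A_t=0$. The update and the estimator are
$$
\nu_t=\mu-\sum_i\delta_{Z_i}\int_0^t\gamma_i(u)\,dN_i(u),
\qquad
\hat\theta_s=\int\langle\nu_t,1\rangle\,\pi(dt).
\tag{5}
$$

The program (4) is convex and uses only what was observed before $t$. Suppose that $\mathcal A$ consists of constants, $\mu$ is a point mass and $s\le1$. Then (4) divides the remaining mass equally among the units at risk in the relevant arm, and $\langle\nu_t,1\rangle$ is the Kaplan–Meier estimator.

### 2.3 A bias-aware interval

Define
$$
M_i(t)=N_i(t)-\int_0^tY_i(u)\lambda_u(Z_i)\,du,
\qquad
Q_t=\int_{[t,1]}\frac{S_u}{S_t}\,\pi(du).
$$
The $M_i$ are martingales, and $0\le Q_t\le\kappa(t)$. We show in the Appendix that
$$
\hat\theta_s-\theta
=\int_0^1\langle\nu_{t-}-\gamma_t,\lambda_tQ_t\rangle\,dt
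-\sum_i\int_0^1\gamma_i(t)Q_t(Z_i)\,dM_i(t).
\tag{6}
$$
The censoring distribution does not appear in this identity.

Let $\omega_0=\|\mu\|_*\int_0^1\kappa(t)\,dt$. We assume $\omega_0>0$, since otherwise $\theta=0$. Set
$$
\mathcal S=\{2^k/\omega_0:\ k=0,\dots,\lceil\log_2n\rceil\},
\qquad
\ell_n=\log(4|\mathcal S|/\alpha),
$$
so that $\ell_n$ is of order $\log\log n$. The half-length
$$
H_s=Be^{KB}\int_0^1\kappa(t)\|\nu_{t-}-\gamma_t\|_*\,dt
+sB\int_0^1\kappa(t)^2|\gamma_t|^2\,dt+\frac{\ell_n}s
\tag{7}
$$
is a function of the data. We report $\hat I$, the shortest of the intervals $\hat\theta_s\pm H_s$ over $s\in\mathcal S$.

**Proposition 1.** *Under Assumptions 1–3, $\hat I$ is honest.*

**Remark 1.** The proof uses Assumption 3 only to ensure that $(N_i)$ is a multivariate counting process with intensities $Y_i(t)\lambda_t(Z_i)$. Coverage therefore persists when censoring reacts to the observed history, as in a trial that ends after a prescribed number of deaths.

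## 3 Optimality

We compare $\hat I$ with an oracle that knows $\mathbf P$ and observes every $C_i$, including those that follow a death. The oracle must have coverage $1-\alpha$ for every $\lambda\in\mathcal H$, but only under this one design. Let
$$
L^*(\mathbf P,\mu)=\inf_I\sup_{\lambda\in\mathcal H}\mathbb E|I|,
$$
where the infimum is over such intervals. The competitors include all valid intervals based on doubly robust scores with the true propensity score and censoring distribution.

Define the follow-up measure $\Gamma_t(\cdot)=\sum_iP_i(Z_i\in\cdot\,,\ C_i\ge t)$ and the modulus
$$
\omega(\mathbf P,\mu)=\sup\Big\{\int_0^1\kappa(t)\langle\mu,f_t\rangle\,dt:\
\|f_t\|\le1,\ \int_0^1\!\!\int f_t^2\,d\Gamma_t\,dt\le1\Big\},
\tag{8}
$$
where the supremum is over strongly measurable paths.

**Proposition 2.** *Under Assumptions 1–3, every oracle interval has expected length $\gtrsim\omega(\mathbf P,\mu)$ at the constant hazard $\lambda=B/2$. In particular, $L^*(\mathbf P,\mu)\gtrsim\omega(\mathbf P,\mu)$.*

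Let $\mathcal N_n(u)$ be the largest, over $x_1,\dots,x_n$, of the $\ell_\infty$ covering numbers at radius $u$ of $\{(f(x_1),\dots,f(x_n)):\|f\|\le1\}$. Put
$$
R_n=\int_0^1\sqrt{\log\mathcal N_n(u)}\,du .
$$
The following is our main result.

**Theorem 3.** *Under Assumptions 1–3, for every $n\ge3$, every design and every target,*
$$
\sup_{\lambda\in\mathcal H}\mathbb E|\hat I|
\ \lesssim\ (R_n+\sqrt{\ell_n})\,\omega(\mathbf P,\mu)
\ \lesssim\ (R_n+\sqrt{\ell_n})\,L^*(\mathbf P,\mu).
$$

The constants involve neither the propensity score nor the censoring probabilities. The same statement covers root-$n$ problems, problems with slower rates, and problems in which $\theta$ is not identified.

### 3.1 The value of a censoring model

Call $m$ points of $\mathcal X$ *$\varepsilon$-free* if the unit ball of $\mathcal A$ takes every vector of values in $[-\varepsilon,\varepsilon]^m$ on them. Define
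$$
D_n=\sup\{\varepsilon\sqrt m:\ m\le n\text{ and some $m$ points are $\varepsilon$-free}\}.
$$

**Theorem 4.** *Suppose that Assumptions 1–3 hold.*

*(a) We have*
$$
D_n\ \lesssim\
\sup_\mu\ \inf_{I\text{ honest}}\ \sup_{\mathbf P}\
\frac{\sup_{\lambda\in\mathcal H}\mathbb E|I|}{L^*(\mathbf P,\mu)}
\ \lesssim\ D_n\log^2n .
$$
*The upper bound is achieved by $\hat I$. The lower bound holds already for average effects.*

*(b) Suppose that $m\le n/3$ points are $\varepsilon$-free and that $\varepsilon\sqrt m$ exceeds a constant depending on $B$. Then there is an average effect such that every honest interval satisfies*
$$
\sup_{\lambda\in\mathcal H}\mathbb E|I|\gtrsim\varepsilon^2\sqrt m\;L^*(\mathbf P,\mu)
$$
*for some fixed design $\mathbf P$.*

Part (b) has no counterpart for outcomes that are simply missing. In that problem a fixed design is observed, so its oracle is feasible. With censoring, the unobserved censoring times of the dead can by themselves cost a power of $n$.

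Two examples illustrate these theorems. The calculations are in Appendix E.

*Hölder hazards.* For smoothness $\beta$ on $[0,1]^p$, we have $D_n\asymp n^{(1/2-\beta/p)_+}$, with constants depending on $\beta$ and $p$. If $\beta>p/2$, then $R_n$ is bounded, and knowledge of the design can shorten intervals by at most a factor of order $\sqrt{\log\log n}$. If $\beta<p/2$, it can be worth a power of $n$. By part (b), this remains true among fixed designs when $\beta<p/4$.

*Tree ensembles.* Let $\|f\|$ be the infimum of $\sum_j2^{k_j}|a_j|$ over representations $f=\sum_ja_j1_{E_j}$, where $E_j$ is an intersection of $k_j\ge0$ axis-aligned half-spaces. Then $K=1$ and $D_n\lesssim\sqrt{\log(pn)}$. The loss relative to the oracle is polylogarithmic in both $n$ and $p$.

### 3.2 Pointwise intervals and Lipschitz hazards

For rough classes, two variants of the method avoid the factor $R_n$. To state their guarantee, draw $(Z_i,C_i)$ from $\mathbf P$ and retain each unit independently with probability $e^{-B}$. Let $\mathbf P^\circ$ be the resulting random fixed design, in which discarded units are censored at time zero. By the *Lipschitz class* we mean $\|f\|=\max\{\|f\|_\infty,\operatorname{Lip}_d(f)\}$ for an arbitrary metric $d$. This norm satisfies (3) with $K=2$.

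**Theorem 5.** *Suppose that Assumptions 1–3 hold, and that either*

*(i) $\theta=\tau(x)$ for some $x$, or*

*(ii) $\mathcal A$ is the Lipschitz class and $\theta$ is an average effect.*

*Then there is an honest interval $I$ such that, for every design,*
$$
\sup_{\lambda\in\mathcal H}\mathbb E|I|\lesssim\sqrt{\ell_n}\ \mathbb E\,\omega(\mathbf P^\circ,\mu).
\tag{9}
$$
*If $\mathcal A$ is the Lipschitz class and $\theta=\tau(x)$, then also*
$$
\sup_{\lambda\in\mathcal H}\mathbb E|I|\lesssim\sqrt{\ell_n}\,\omega(\mathbf P,\mu)\lesssim\sqrt{\ell_n}\,L^*(\mathbf P,\mu).
\tag{10}
$$
*In case (i), both (9) and Proposition 2 hold without the product condition (3).*

By Proposition 2, (9) says that we do as well, up to $\sqrt{\ell_n}$, as a fixed-design oracle with a constant fraction of the sample. For Lipschitz average effects with $p>4$, Theorem 4(b) shows that this fraction cannot be raised to one. The constants in (10) do not depend on the dimension or the metric.

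**Corollary 6.** *Take the Euclidean Lipschitz class on $[0,1]^p$ and an i.i.d. design. Suppose that the covariate density is bounded above and below, the propensity score is bounded away from $0$ and $1$, and $\mathbb P(C_i\ge t\mid Z_i)\asymp(1-t)^g$ for some $g\ge0$. Let $k=0$ for the survival probability and $k=1$ for the restricted mean, and suppose that $(k+1)/(g+1)\ne1/(p+2)$. Then, for $\theta=\tau(x)$ and with constants independent of $n$,*
$$
\omega(\mathbf P,\mu)\asymp n^{-\min\{1/(p+2),\ (k+1)/(g+1)\}}.
$$

The interval of Theorem 5 attains this rate, up to $\sqrt{\log\log n}$, without knowing $g$. For the restricted mean with $g<2p+3$, the horizon can thus be placed at the very end of follow-up with no loss in the exponent.

**Remark 2.** Our assumptions are not nested with those of Cui et al. (2023). We need a known bound on the event hazard, which excludes discrete event times. Since Proposition 2 holds at a constant hazard, an honest interval cannot become much shorter when the data look smooth. The constants in our comparisons are not optimized and can grow rapidly with $B$, and we have not evaluated the intervals numerically. For average effects over rough classes other than the Lipschitz class, we determine the worst-case ratio to the oracle up to logarithms, but not the best honest length for each design.

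# Appendix

## A Preliminary lemmas

We use the filtration that contains all $(Z_i,C_i)$ at time zero and then reveals the $N_i$. Under Assumption 3, the $M_i$ are martingales, the $N_i$ have no common jumps, and the weights are predictable. Write $\hat\Gamma_t=\sum_iY_i(t)\delta_{Z_i}$, whose mean is the measure $S_t\Gamma_t$. Expanding the exponential and using (3) gives
$$
\|fe^g\|\le\|f\|e^{K\|g\|},\qquad
\|f(e^g-1)\|\le\|f\|\big(e^{K\|g\|}-1\big).
\tag{11}
$$

For a finite signed measure $\nu$ and a finite measure $\Gamma$, define
$$
J_s(\nu,\Gamma)=\sup_{\|f\|\le1}\Big\{\langle\nu,f\rangle-\frac1{2s}\int f^2\,d\Gamma\Big\}.
$$
This quantity is nonnegative and nonincreasing in $\Gamma$.

**Lemma 7.** *We have*
$$
J_s(\nu,\Gamma)=\min_{g\in L^2(\Gamma)}\Big\{\|\nu-g\Gamma\|_*+\frac s2\int g^2\,d\Gamma\Big\},
$$
*and the minimizer satisfies $|g|\le1/s$. In particular, $A_t=J_s(\kappa(t)\nu_{t-},\hat\Gamma_t)$ and $s\kappa(t)|\gamma_i(t)|\le1$.*

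*Proof.* For $\|f\|\le1$, we have $\langle\nu,f\rangle\le\|\nu-g\Gamma\|_*+\int gf\,d\Gamma$ and $gf\le sg^2/2+f^2/(2s)$. This proves "$\le$".

The closure of $\{(\langle\nu,f\rangle,f):\|f\|\le1\}$ in $\mathbb R\times L^2(\Gamma)$ is convex and weakly compact. The objective defining $J_s$ therefore attains its maximum on this closure at some $(v,\phi)$, with $|\phi|\le1$. First-order optimality gives
$$
\langle\nu,f\rangle-\frac1s\int\phi f\,d\Gamma\le v-\frac1s\int\phi^2\,d\Gamma
\qquad\text{whenever }\|f\|\le1 .
$$
Taking $g=\phi/s$ proves "$\ge$", and strict convexity gives uniqueness. In (4), strict convexity also forces units at risk with equal $Z_i$ to have equal weights. So (4) is the case $\Gamma=\hat\Gamma_t$, with $g(Z_i)=\kappa(t)\gamma_i(t)$. ∎

**Lemma 8.** *For any design, write $\omega=\omega(\mathbf P,\mu)$ and $\Omega_s=\int_0^1J_s(\kappa(t)\mu,\Gamma_t)\,dt$. If $1\le\rho\lesssim\sqrt n$, then*
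$$
\min_{s\in\mathcal S}\{\Omega_s+\rho^2/s\}\lesssim\rho\,\omega .
$$

*Proof.* Let $f$ be a path in the unit ball, and put $e=\iint f_t^2\,d\Gamma_t\,dt$. By rescaling, $\int\kappa\langle\mu,f_t\rangle\,dt\le\omega\max(1,\sqrt e)$. Hence
$$
\int_0^1\Big\{\kappa(t)\langle\mu,f_t\rangle-\frac1{2s}\int f_t^2\,d\Gamma_t\Big\}dt
\le\omega+\frac{s\omega^2}2 .
$$
Since $\Gamma_t$ is monotone in $t$, it is continuous in total variation outside a countable set. At continuity points, the objective defining $J_s(\kappa(t)\mu,\Gamma_t)$ is continuous in $t$, uniformly over the unit ball. Near-maximizers on increasingly fine time grids thus give step paths whose objectives converge boundedly, almost everywhere, to $J_s(\kappa(t)\mu,\Gamma_t)$. It follows that $\Omega_s\le\omega+s\omega^2/2$.

Constant paths scaled by $n^{-1/2}$ are feasible in (8), so $\omega_0/\sqrt n\le\omega\le\omega_0$. Therefore $\mathcal S$ contains a point within a factor of two of $\min(\rho,\sqrt n)/\omega$. That point gives the claim. ∎

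**Lemma 9.** *Let $m_i(u)$ be predictable signed measures that vanish when $Y_i(u)=0$, with $\kappa(u)m_i(u)$ uniformly bounded in total variation. Put $\nu_t=\mu-\sum_i\int_0^tm_i\,dN_i$. For bounded $f$ and $\kappa(t)>0$, write $\phi_u=fS_t/S_u$. Then*
$$
\begin{aligned}
\langle\nu_t-S_t\mu,f\rangle
={}&\int_0^t\Big\{\langle\nu_{u-},\lambda_u\phi_u\rangle-\sum_i\lambda_u(Z_i)\langle m_i(u),\phi_u\rangle\Big\}du\\
&-\sum_i\int_0^t\langle m_i(u),\phi_u\rangle\,dM_i(u).
\end{aligned}
\tag{12}
$$
*The error $\int\langle\nu_t,1\rangle\,\pi(dt)-\theta$ is given by the same right side, with upper limit $1$ and with $Q_u$ in place of $\phi_u$.*

*Proof.* The function $u\mapsto\phi_u(z)$ is absolutely continuous, with derivative $\lambda_u(z)\phi_u(z)$. Thus
$$
d\langle\nu_u,\phi_u\rangle=\langle\nu_{u-},\lambda_u\phi_u\rangle\,du-\sum_i\langle m_i(u),\phi_u\rangle\,dN_i(u).
$$
Integrate over $[0,t]$ and substitute $dN_i=dM_i+Y_i\lambda_u(Z_i)\,du$. For the second claim, take $f=1$, integrate against $\pi(dt)$, and apply Fubini's theorem pathwise. ∎

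Taking $m_i=\gamma_i\delta_{Z_i}$ proves (6).

**Lemma 10.** *Let $a_i$ be bounded predictable processes.*

*(a) If $s|a_i|\le1$, then with probability at least $1-2e^{-\ell_n}$,*
$$
\sup_{t\le1}\Big|\sum_i\int_0^ta_i\,dM_i\Big|\le sB\int_0^1\sum_ia_i^2\,du+\frac{\ell_n}s .
$$

*(b) $\mathbb E\big\|\sum_i\delta_{Z_i}\int_0^1a_i\,dM_i\big\|_*\lesssim R_n\big(\mathbb E\int_0^1\sum_ia_i^2\,du\big)^{1/2}$.*

*(c) For a bounded deterministic function $g$, $\ \mathbb E\|g\hat\Gamma_t-gS_t\Gamma_t\|_*\lesssim R_n\big(\int g^2\,d\Gamma_t\big)^{1/2}$.*

*Proof.* For bounded predictable $\psi_i$, the stochastic exponential
$$
\exp\Big\{\sum_i\int_0^t\psi_i\,dN_i-\sum_i\int_0^t(e^{\psi_i}-1)Y_i\lambda_u(Z_i)\,du\Big\}
\tag{13}
$$
is a nonnegative local martingale that starts at one. For (a), take $\psi_i=\pm sa_i$, use $e^x-1-x\le x^2$ on $[-1,1]$, and apply the maximal inequality for nonnegative supermartingales.

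For (b), we use both quadratic variations, as in Bercu and Touati (2008). We need the inequality $e^{x-x^2/2}\le1+x+x^2/2$. It holds because $\log(1+x+x^2/2)-x+x^2/2$ vanishes at zero and has derivative $x(1+x/2+x^2/2)/(1+x+x^2/2)$, which has the sign of $x$.

Condition on the $Z_i$, and put
$$
\xi_i=\int_0^1a_i\,dM_i,\qquad
V=\sum_i\int_0^1a_i^2\,\{dN_i+Y_i\lambda_u(Z_i)\,du\}.
$$
Taking $\psi_i=b_ia_i-b_i^2a_i^2/2$ in (13) gives
$$
\mathbb E\exp\big(b^\top\xi-\|b\|_\infty^2V/2\big)\le1\qquad\text{for all }b\in\mathbb R^n.
\tag{14}
$$
Consider $m$ vectors with $\|b\|_\infty\le u$. Applying (14) to their multiples $\eta b$, summing, and using Jensen's inequality yields
$$
\mathbb E\max_bb^\top\xi\le\inf_{\eta>0}\Big\{\frac{\log m}\eta+\frac{\eta u^2}2\mathbb EV\Big\}=u\sqrt{2\log m\;\mathbb EV}.
$$

The vectors $(f(Z_i))_i$ with $\|f\|\le1$ have a $u$-net of size at most $\mathcal N_n(u)^2$, with one factor for each arm. Write each such vector as a telescoping sum along nets of radius $2^{-j}$, starting from zero. The links at level $j\ge1$ have $\ell_\infty$ norm at most $3\cdot2^{-j}$, and there are at most $\mathcal N_n(2^{-j})^4$ of them. Summing the last display over levels bounds the expected supremum by a constant times $R_n\sqrt{\mathbb EV}$. Remove the conditioning by Jensen's inequality and use $\mathbb EV\le2B\,\mathbb E\int\sum_ia_i^2\,du$.

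For (c), symmetrize with independent random signs $\sigma_i$. Given the data, $\xi_i=\sigma_ig(Z_i)Y_i(t)$ satisfies (14) with $V=\int g^2\,d\hat\Gamma_t$. The same chaining argument applies. ∎

## B Proof of Proposition 1

By (11), $\|\lambda_tQ_t\|\le Be^{KB}\kappa(t)$. Thus the first term of (6) is bounded in absolute value by the first term of (7).

By Lemma 7, the integrands $a_i=\gamma_i(t)Q_t(Z_i)$ satisfy $|a_i|\le\kappa(t)|\gamma_i(t)|\le1/s$. Lemma 10(a) bounds the martingale in (6) by the other two terms of (7), except with probability $2e^{-\ell_n}$. By a union bound, all the intervals with $s\in\mathcal S$ cover $\theta$ simultaneously with probability at least $1-\alpha$. ∎

## C Proof of Proposition 2

Choose a path $f$ that is feasible in (8) and has value at least $\omega/2$. By changing signs, we may assume that $\langle\mu,f_t\rangle\ge0$ for all $t$. For $0<\eta\le B/4$, the hazards $\lambda^0=B/2$ and $\lambda^\eta=B/2-\eta f$ belong to $\mathcal H$.

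*Separation of the targets.* Put $F_t=\int_0^tf_u\,du$ and $\kappa^0(t)=\int_{[t,1]}e^{-Bu/2}\,\pi(du)$, so that $e^{-B/2}\kappa\le\kappa^0\le\kappa$. Since $e^{\eta F_u}-1=\eta\int_0^uf_te^{\eta F_t}\,dt$,
$$
\theta(\lambda^\eta)-\theta(\lambda^0)
=\eta\int_0^1\kappa^0(t)\langle\mu,f_te^{\eta F_t}\rangle\,dt .
\tag{15}
$$
Let $r=e^{K\eta}-1$ and $g_t=(\kappa^0(t)/\kappa(t))\,f_t(e^{\eta F_t}-1)$. By (11), $\|g_t\|\le r$. Since $K\ge1$, we also have $|g_t|\le r|f_t|$ pointwise. Hence $\pm g/r$ are feasible in (8), so the nonlinear part of (15) is controlled by the modulus itself. We obtain
$$
\theta(\lambda^\eta)-\theta(\lambda^0)\ge\eta\big(e^{-B/2}/2-r\big)\omega .
$$

*Closeness of the laws.* The Kullback–Leibler divergence between the laws of the oracle's data is
$$
\sum_i\mathbb E_{\lambda^0}\int_0^1Y_i(t)\Big(\lambda^0\log\frac{\lambda^0}{\lambda^\eta_t}-\lambda^0+\lambda^\eta_t\Big)(Z_i)\,dt
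\le\int_0^1\!\!\int\frac{\eta^2f_t^2}{\lambda^\eta_t}\,d\Gamma_t\,dt\le\frac{4\eta^2}B .
$$

Choose $\eta$, depending only on $K$ and $B$, so that $r\le e^{-B/2}/4$ and $4\eta^2/B\le1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. Under $\lambda^0$, a valid interval then contains both targets with probability at least $1-2\alpha-1/4\ge1/4$. Its expected length is therefore $\gtrsim\omega$.

If $\theta=\tau(x)$, choose the signs separately in each arm, so that $f_t(x,1)\ge0\ge f_t(x,0)$. Then (15) is at least $\eta e^{-\eta-B/2}\omega/2$, and (3) is not needed. ∎

## D Proof of Theorem 3

Fix $\lambda\in\mathcal H$ and $s\in\mathcal S$, and put $G(t)=\mathbb E\int_0^tA_u\,du$. This is finite. Indeed, comparing with zero weights in (4), and using Lemma 7 and the monotonicity of $\kappa$, gives $A_t\le\|\mu\|_*+n/s$. By (7),
$$
\mathbb EH_s\lesssim G(1)+\ell_n/s.
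\tag{16}
$$
The difficulty is that earlier weights determine the measure $\nu_t$ that later weights must balance. We control this feedback in two steps. Fix $t<1$, and note that $\nu_t=\nu_{t-}$ almost surely.

*Step 1: $\nu_t$ tracks $S_t\mu$.* For $\|f\|\le1$, identity (12) reads
$$
\langle\nu_t-S_t\mu,f\rangle
=\int_0^t\Big\langle\nu_{u-}-\gamma_u,\ \lambda_uf\frac{S_t}{S_u}\Big\rangle du
-\sum_if(Z_i)\int_0^t\gamma_i(u)\frac{S_t(Z_i)}{S_u(Z_i)}\,dM_i(u).
$$
Here $\|\lambda_ufS_t/S_u\|\le KBe^{KB}$ and $0\le S_t/S_u\le1$. For $u\le t$, we have $\kappa(t)\le\kappa(u)$, and so
$$
\kappa(t)\|\nu_{u-}-\gamma_u\|_*\le A_u,\qquad\kappa(t)^2|\gamma_u|^2\le2A_u/s .
$$
Taking the supremum over $f$ and applying Lemma 10(b) gives
$$
\kappa(t)\,\mathbb E\|\nu_t-S_t\mu\|_*\lesssim G(t)+R_n\sqrt{G(t)/s}.
\tag{17}
$$

*Step 2: the survivors can balance $S_t\mu$.* Let $j_t=J_s(\kappa(t)\mu,\Gamma_t)$, and let $g_t$ be the corresponding minimizer in Lemma 7. Then
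$$
A_t\le\|\kappa(t)\nu_t-g_t\hat\Gamma_t\|_*+\frac s2\int g_t^2\,d\hat\Gamma_t ,
$$
and the last term has mean at most $j_t$. Decompose
$$
\kappa(t)\nu_t-g_t\hat\Gamma_t
=\kappa(t)(\nu_t-S_t\mu)+S_t\big(\kappa(t)\mu-g_t\Gamma_t\big)+g_t\big(S_t\Gamma_t-\hat\Gamma_t\big).
$$
The first term is bounded by (17). In the second, mortality thins the target and the sample by the same factor $S_t$, so (11) bounds its dual norm by $e^{KB}j_t$. By Lemma 10(c), the third has expected dual norm $\lesssim R_n\sqrt{j_t/s}$. Thus
$$
\mathbb EA_t\lesssim j_t+G(t)+R_n\sqrt{(j_t+G(t))/s}\lesssim j_t+G(t)+R_n^2/s .
$$

Gronwall's inequality yields $G(1)\lesssim\Omega_s+R_n^2/s$. Together with (16), this gives
$$
\mathbb E|\hat I|\le2\min_{s\in\mathcal S}\mathbb EH_s
\lesssim\min_{s\in\mathcal S}\Big\{\Omega_s+\frac{R_n^2+\ell_n}s\Big\}.
$$
Since $\mathcal N_n(u)\le(2/u)^n$, we have $R_n\le2\sqrt n$. Lemma 8 with $\rho^2=R_n^2+\ell_n$ proves the first inequality of the theorem. Proposition 2 proves the second. ∎

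## E Proof of Theorem 4

*Upper bound in (a).* A class *$u$-shatters* $x_1,\dots,x_m$ if there are numbers $r_j$ such that, for every $\sigma\in\{\pm1\}^m$, some member $f_\sigma$ satisfies $\sigma_j(f_\sigma(x_j)-r_j)\ge u$ for all $j$. We use the following theorem (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). If a class of $[-1,1]$-valued functions on $n$ points $(u/4)$-shatters at most $m$ of them, where $u\le1$, then the logarithm of its $\ell_\infty$ covering number at radius $u$ is at most a universal constant times $(1+m)\log^2(en/u)$.

Suppose that our unit ball $u$-shatters $m$ points. The functions $(f_\sigma-f_{-\sigma})/2$ lie in the ball. The convex hull of their value vectors has support function at least $u\|\cdot\|_1$, so it contains $[-u,u]^m$. The points are therefore $u$-free, and $m\le D_n^2/u^2$. Since constants give $D_n\ge1$,
$$
R_n\lesssim\int_0^{1/n}\sqrt{n\log(2/u)}\,du+\int_{1/n}^1\frac{D_n\log n}u\,du\lesssim D_n\log^2n .
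$$
Proposition 1 and Theorem 3 give the upper bound.

*Lower bound in (a).* Given $m\le n$ points that are $\varepsilon$-free, keep $k=\max(1,\lfloor m/2\rfloor)\ge m/3$ of them. Let $\theta$ be the uniform average effect over these points. Place one treated unit and one control at each point, and censor all other units at time zero. Controls are uncensored. Each treated unit is censored at zero with probability $1/2$ and is otherwise uncensored. Inverse probability weighting and Chebyshev's inequality give $L^*\lesssim k^{-1/2}$.

An honest interval is valid for each realized censoring pattern. Given the pattern, choose $\|f\|\le1$ equal to $\varepsilon$ at the points whose treated unit is censored, and zero at the other retained points. Changing the treated hazard from $B/2$ to $B(1+f)/2$ leaves the law of the data unchanged. It changes $\theta$ by at least a constant times $\varepsilon$ times the censored fraction. Both values are covered with probability at least $1/2$. Averaging over patterns gives $\mathbb E|I|\gtrsim\varepsilon$ at $\lambda=B/2$. The ratio is thus $\gtrsim\varepsilon\sqrt m$.

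*Part (b).* Place two treated units and one uncensored control at each free point $x_j$, and censor all other units at zero. Let $\theta$ be the uniform average effect over the $x_j$. We consider patterns in which each treated pair has at most one member censored, at time $1/2$. The oracle can use a member that it knows to be uncensored, so $L^*\lesssim m^{-1/2}$ for every such pattern.

Give the controls hazard $B/2$. Give the treated at $x_j$ hazard $B(1+\varepsilon r_j)/2$ before time $1/2$ and $B(1+\varepsilon\sigma_j)/2$ afterwards, where $r_j,\sigma_j\in\{\pm1\}$. By freeness, every such choice extends to a member of $\mathcal H$. Put
$$
a_r=e^{-B(1+\varepsilon r)/4},\qquad v_r=r\,a_1^2/a_r^2\in[-1,1].
$$
Here $a_r$ is the probability of surviving to time $1/2$, and $\sum_ra_r^2v_r=0$.

Define two priors, indexed by $\pm$, independently across pairs. The sign $r$ is uniform. Independently of $r$, neither member is censored with probability $1/2$, and each member is the censored one with probability $1/4$. Finally, $\sigma$ has conditional mean $\pm v_r$ if a member is censored, and $\mp v_r/2$ if neither is.

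The two priors induce the same law for the observed data. To see this, note that the likelihood of a pair's observations after time $1/2$ does not involve $r$ and is affine in $\sigma$. It suffices to show that the term linear in $\sigma$ averages to zero. There are three cases.

1. If neither member is observed after time $1/2$, there is no such term.
2. Suppose that one member dies before $1/2$ and the other is observed afterwards. Then either nobody was due to be censored, or the dead member was. For each $r$, the term is proportional to $\frac12(-v_r/2)+\frac14v_r=0$.
3. If both survive to time $1/2$, the censoring pattern is revealed. The term is proportional to $\sum_ra_r^2v_r=0$.

The targets nevertheless differ. For $t>1/2$, the part of $S_t(x_j,1)$ that is odd in $\sigma$ equals
$$
-\sigma a_r\,e^{-B(t-1/2)/2}\sinh\{B\varepsilon(t-1/2)/2\},
$$
and $\mathbb E_\pm[\sigma a_r]=\pm a_1(1-e^{-B\varepsilon/2})/8$. The prior means of $\theta$ therefore differ by some $\Delta\gtrsim\varepsilon^2$.

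Under either prior, $\theta$ has standard deviation $\lesssim\varepsilon/\sqrt m$. If $\varepsilon\sqrt m$ is large enough, $\theta$ lies within $\Delta/4$ of its mean with probability at least $15/16$. Under the common data law, an honest interval then meets both of these neighborhoods with probability at least $1-2(1/4+1/16)=3/8$. Its average length is $\gtrsim\varepsilon^2$, so the same bound holds for some hazard and some fixed censoring pattern. ∎

*The two examples.* The Hölder unit ball has sup-norm entropy $O(u^{-p/\beta})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). This bounds $R_n$ when $\beta>p/2$. A set of $m$ points that is $\varepsilon$-free yields $2^m$ functions separated by $2\varepsilon$, so $\varepsilon=O(m^{-\beta/p})$. Disjoint bumps attain this order, which gives the stated order of $D_n$. In part (b), the ratio is then at least of order $n^{1/2-2\beta/p}$.

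For tree ensembles, intersections of $k$ half-spaces have at most $\{2p(m+1)\}^k$ traces on $m\le n$ points. If those points are $\varepsilon$-free and the $\sigma_j$ are independent random signs, then
$$
m\varepsilon\le\mathbb E\sup_{\|f\|\le1}\sum_j\sigma_jf(x_j)
\lesssim\sum_{k\ge0}2^{-k}\sqrt{m(k+1)\log(pn)} .
$$
Hence $D_n\lesssim\sqrt{\log(pn)}$.

## F Proofs of Theorem 5 and Corollary 6

In both cases of the theorem, we construct an honest interval such that
$$
|I|\lesssim\min_{s\in\mathcal S}\Big\{\int_0^1J_s(\kappa(t)\mu,\hat\Gamma_t)\,dt+\frac{\ell_n}s\Big\}.
\tag{18}
$$

*Case (i).* For each $z\in\{(x,0),(x,1)\}$ and $s\in\mathcal S$, solve (4) with $\delta_z$ in place of $\nu_{t-}$. Put
$$
H_s^z=B\int_0^1\kappa\|\delta_z-\gamma_t\|_*\,dt+sB\int_0^1\kappa^2|\gamma_t|^2\,dt+\ell_n/s .
$$
Retain the scalar hazard paths $\lambda':[0,1]\to[0,B]$ that satisfy
$$
\sup_{t\le1}\Big|\sum_i\int_0^t\kappa\gamma_i\,dN_i-\int_0^t\kappa\lambda'_u\,du\Big|\le H_s^z
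\qquad\text{for all }s\in\mathcal S.
$$
Let $I$ be the smallest interval containing the values of $\tau(x)$ generated by retained paths in the two arms. If there are none, let $I=\{0\}$.

At the true path, the expression inside the absolute value is
$$
\int_0^t\kappa\langle\gamma_u-\delta_z,\lambda_u\rangle\,du+\sum_i\int_0^t\kappa\gamma_i\,dM_i .
$$
Lemmas 7 and 10(a) show that both true paths are retained with probability at least $1-4|\mathcal S|e^{-\ell_n}=1-\alpha$.

For two retained paths $\lambda',\lambda''$ in one arm, the function $E(t)=\int_0^t\kappa(\lambda'-\lambda'')\,du$ is bounded in absolute value by $2\min_sH_s^z$. Their survival functions satisfy
$$
\int(S_t''-S_t')\,\pi(dt)=\int_0^1\frac{S_u'}{S_u''}\,\bar S_u\,dE(u),
\qquad
\bar S_u=\frac1{\kappa(u)}\int_{[u,1]}S_t''\,\pi(dt).
$$
The function $\bar S$ is nonincreasing, with values in $[0,1]$. The ratio $S'/S''$ is bounded by $e^B$ and has variation at most $Be^B$. Integration by parts therefore bounds the left side by a constant times $\min_sH_s^z$. Since the norm treats the arms separately, $J_s(\kappa\delta_z,\hat\Gamma_t)\le J_s(\kappa\mu,\hat\Gamma_t)$. This proves (18), and (3) has not been used.

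*Case (ii).* At time $t$, assign a fraction $q_i(z)\ge0$ of each atom $z$ of $\mu$ to each unit $i$ at risk in the same arm, subject to $\sum_iq_i(z)\le1$. Define
$$
\gamma_i=\langle|\mu|,q_i\rangle,\qquad
b=\Big\langle|\mu|,\ \sum_iq_i\,d(\cdot,Z_i)+1-\sum_iq_i\Big\rangle,
$$
where distances are taken within an arm. Choose the minimum-norm minimizer $q$ of $\kappa b+\frac s2\kappa^2|\gamma|^2$.

Let $\phi(z)=\min\{1,\min_i[d(z,Z_i)+s\kappa\gamma_i]\}$, with the inner minimum over units at risk in the arm of $z$. Then $\|\phi\|\le1$, and $0\le\phi(Z_i)\le s\kappa\gamma_i$ for units at risk. By first-order optimality, $q_i(z)>0$ implies $d(z,Z_i)+s\kappa\gamma_i=\phi(z)$, and $\sum_iq_i(z)<1$ implies $\phi(z)=1$. It follows that $s\kappa\gamma_i\le1$ and $\langle|\mu|,\phi\rangle=b+s\kappa|\gamma|^2$. Using $\phi$ in the definition of $J_s$, with its sign reversed on the control arm, gives
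$$
\kappa b+\frac s2\kappa^2|\gamma|^2\le J_s(\kappa\mu,\hat\Gamma_t).
\tag{19}
$$

Now apply Lemma 9 with $m_i(t)=q_i\nu_{t-}$. A death multiplies each atom by $1-q_i(z)$, so $|\nu_t|\le|\mu|$. The drift in the error of $\int\langle\nu_t,1\rangle\,\pi(dt)$ has integrand
$$
\Big\langle\nu_{t-},\ Q_t\Big(\lambda_t-\sum_iq_i\lambda_t(Z_i)\Big)\Big\rangle,
$$
which is at most $B\kappa b$ in absolute value. The martingale integrands are at most $\kappa\gamma_i\le1/s$ in absolute value. By Lemma 10(a), the half-lengths
$$
B\int_0^1\kappa b\,dt+sB\int_0^1\kappa^2|\gamma|^2\,dt+\ell_n/s
$$
give simultaneous coverage over $\mathcal S$ with probability at least $1-\alpha$. By (19), the shortest of these intervals satisfies (18).

*Proof of (9).* Generate $T_i$ by inverting its cumulative hazard at a standard exponential variable $E_i$, independent of all the $(Z_j,C_j)$. Units with $E_i>B$ survive past time one, and they form an independent subsample with retention probability $e^{-B}$. Hence $\hat\Gamma_t$ dominates the follow-up measure of $\mathbf P^\circ$ for every $t\in(0,1]$. Use the monotonicity of $J_s$ in (18), apply Lemma 8 to $\mathbf P^\circ$ with $\rho=\sqrt{\ell_n}$, and take expectations.

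*Proof of (10).* Fix $t<1$ and $z=(x,w)$. A function in the Lipschitz unit ball with $f(z)=v\ge0$ satisfies $|f|\ge(v-d(\cdot,z))_+$ on that arm, and this cone is itself in the ball. Therefore
$$
j:=J_s(\kappa\delta_z,\Gamma_t)=\max_{0\le v\le1}\Big\{\kappa v-\frac{\Phi(v)}{2s}\Big\},
\qquad
\Phi(v)=\int(v-d(\cdot,z))_+^2\,d\Gamma_t,
$$
with the integral restricted to arm $w$. Define $\hat j$ and $\hat\Phi$ in the same way from $\hat\Gamma_t$. Both $\Phi(v)/v^2$ and $\hat\Phi(v)/v^2$ are nondecreasing.

Put $v_0=2j/\kappa>0$, and consider $v$ with $4e^Bv_0\le v\le1$. The definition of $j$ gives $\Phi(v_0)\ge s\kappa v_0$, so
$$
\mathbb E\hat\Phi(v)\ge e^{-B}(v/v_0)^2s\kappa v_0\ge4s\kappa v .
$$
If $\hat j>\kappa v$, then $\hat\Phi(v')<2s\kappa v'$ for some $v'>v$, and hence $\hat\Phi(v)<2s\kappa v$. Since $\hat\Phi(v)$ is a sum of independent $[0,1]$-valued variables, Chernoff's bound shows that this event has probability at most $e^{-s\kappa v/2}$. Integrating over $v$ and using $\hat j\le\kappa$ gives
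$$
\mathbb E\hat j\le8e^Bj+2/s .
$$
The quantity $J_s(\kappa\mu,\cdot)$ is the sum of its values for the two arms. Thus (18) yields $\mathbb E|I|\lesssim\min_{s\in\mathcal S}(\Omega_s+\ell_n/s)$. Lemma 8 and Proposition 2 prove (10). ∎

*Proof of Corollary 6.* Here $\Phi(v)\asymp n(1-t)^gv^{p+2}$. Writing $u=1-t$, the cone bound shows that $\omega$ is at most a constant times
$$
\sup\Big\{\int_0^1u^kv(u)\,du:\ 0\le v\le1,\ n\int_0^1u^gv(u)^{p+2}\,du\le1\Big\}.
$$
Put $u_0=n^{-1/(g+1)}$. The integral over $[0,u_0]$ is at most $u_0^{k+1}$. By Hölder's inequality, the remainder is at most
$$
n^{-1/(p+2)}\Big(\int_{u_0}^1u^{(k(p+2)-g)/(p+1)}\,du\Big)^{(p+1)/(p+2)}.
$$
This is $O(n^{-1/(p+2)})$ if $(k+1)(p+2)>g+1$, and $O(u_0^{k+1})$ if the inequality is reversed. For the matching lower bound, use cones in (8) whose heights are small constant multiples of $n^{-1/(p+2)}$ and of $1\{u\le u_0\}$, respectively. ∎
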